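# Limits of Variance Reduction in Forest Sampling for Diagonal of Forest Matrix

Claude

*Autonomous unpublished manuscript*

## Abstract

The diagonal of the forest matrix $\Omega=(I+L)^{-1}$ underlies forest closeness centrality. Sun and Zhang estimate it from random spanning converging forests, and their algorithm SCFV+ uses one matrix-vector iteration to bring the relative variance down to at most $1/8$. We determine how much further the variance can be reduced on simple unweighted graphs.

We first consider unbiased estimators that see one entire forest and a part of the graph chosen independently of that forest. For every such choice, we find the unique estimator that has minimum variance on all graphs at once. With the information available to SCFV+, it has a closed form and beats SCFV+ whenever the latter has nonzero variance. Nevertheless, the constant $1/8$ cannot be lowered. If the estimator sees the graph up to distance $t$ from the target node, its best worst-case relative variance on $n$ nodes tends to $1/8$ exactly when $t=o(n^{1/2})$ for digraphs, and exactly when $t=o(n^{1/3})$ for undirected graphs.

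We then drop unbiasedness. At any fixed radius, arbitrary processing of many forests saves asymptotically at most a factor of six in their number on digraphs. Finally, for small $\epsilon,\delta$ with $\epsilon^{-2}\log(n/\delta)$ at most a small multiple of $\sqrt n$, any algorithm that attains relative error $\epsilon$ on the whole diagonal with probability $1-\delta$ needs $\Omega(n\epsilon^{-2}\log(n/\delta))$ graph queries, which matches SCFV+.

## 1 Introduction

The forest matrix $\Omega=(\omega_{uv})$ of a graph with Laplacian $L$ describes both its spanning rooted forests and the equilibria of opinion dynamics on it. Its diagonal is used to rank nodes by forest closeness [2, 3]. Inverting $I+L$ is too expensive on large networks, and the solver-based methods of [2, 3] handle only undirected graphs.

Sun and Zhang [1] gave three sampling algorithms that also work on digraphs. SCF records how often node $i$ is a root. SCFV applies one iteration along the arcs leaving $i$, and SCFV+ applies one along the arcs entering $i$. Each has variance at most that of its predecessor. For SCFV+, the variance is at most $\omega_{ii}^2/8$, so

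$$l=\Big\lceil\Big(\frac{2}{3\epsilon}+\frac1{4\epsilon^2}\Big)\ln\frac2\delta\Big\rceil \tag{1}$$

forests give relative error $\epsilon$ for one entry with probability $1-\delta$.

This progression raises three questions. Is there a best estimator at its end? Is the troublesome cross-product term in the variance of SCFV a defect of that estimator, or of the information it uses? Would more iterations, or some other use of a larger neighborhood, lower the constant $1/8$? We answer these questions for simple unweighted graphs. In (i) and (ii) below, an estimator is unbiased, uses one forest at a time, and sees a part of the graph that does not depend on the forest. All estimators in [1] are of this kind, with any number of iterations. Our contributions are the following.

(i) We prove a variance lower bound that holds on each individual graph, and we identify the unique estimator attaining it (Theorem 4.1). When the arcs at $i$ are visible, this estimator is $1/(1+d_i-b_i/2)$ for a simple count $b_i$. Its variance is at most $d_i/(d_i+2)$ times that of SCFV+.

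(ii) We find the exact worst-case relative variance on digraphs at out-degree $d$ (Theorem 5.4). It is $\frac{d^2}{4(d+1)}$ if only the arcs leaving $i$ are visible, and SCFV attains this value. It is $\frac{d^2}{8(d+1)(d+2)}$ for every fixed radius $t\ge1$. The constant $1/8$ starts to fall only at radius of order $n^{1/2}$ in digraphs and $n^{1/3}$ in undirected graphs (Theorem 5.6).

(iii) We bound what biased algorithms can gain. With a fixed radius on digraphs, the count (1) can be improved by at most a factor of six asymptotically (Theorem 6.1). With unrestricted adaptive queries, SCFV+ is optimal for the whole diagonal up to a constant factor, for small $\epsilon,\delta$ with $\epsilon^{-2}\log(n/\delta)$ at most a small multiple of $\sqrt n$ (Theorem 6.2).

## 2 Related Work

The estimator of SCFV+ and its bound $1/8$ are also used for evolving graphs [4], and forest sampling has been extended to signed graphs [5]. On undirected graphs, Pilavcı et al. reduce variance by conditioning on the partition induced by the forest [6], and by control variates and stratification [7]. Their use of Rao–Blackwellization is the closest precedent for our estimator. These works compare particular estimators. We know of no earlier variance lower bound over a whole class of forest estimators for the diagonal.

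Our proof of Theorem 4.1 follows the classical route of Lehmann and Scheffé [8] through a complete sufficient statistic. Here that statistic turns out to be the set of forest arcs outside the visible part of the graph. The undirected half of Lemma 5.5 combines the standard ground-state identity with a cutset argument of Nash-Williams type [9].

Query lower bounds are known for related tasks, including PageRank and effective resistance [10] and sublinear sparsification [11]. Theorem 6.2 adapts the edge-crossing gadget with which Lee [11] proved an $\Omega(n/\epsilon^2)$ bound for sparsification. It also uses the spectral decomposition of 2-lifts [12]. Its logarithmic factor arises in the same way as in computation with noisy bits [13].

## 3 Preliminaries

### 3.1 Graphs, Forests and Random Walks

All graphs $\mathcal G=(V,E)$ are simple and unweighted, with $n$ nodes and $m$ arcs. An undirected graph is identified with a symmetric digraph. We write $N(v)$ for the out-neighbors of $v$, $d_v=|N(v)|$, and $L=D-A$. We fix a target node $i$ and put $d=d_i$. Distances ignore the directions of arcs.

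A *forest* $\phi$ is a spanning converging forest, that is, an acyclic set of arcs with at most one arc leaving each node. Its root set is $\mathcal R(\phi)$. The *path of $v$* follows $\phi$ from $v$ to its root $r_\phi(v)$. If this path contains $i$, then $v$ is a *descendant* of $i$.

For $S\subseteq V$, let $\mu_S$ be the uniform law on forests with $S\subseteq\mathcal R(\phi)$. Write $\mu=\mu_\emptyset$ and $\nu=\mu_{\{i\}}$. Let $\Omega^S$ be the inverse of the principal submatrix of $I+L$ on $V\setminus S$. We use two known facts.

**(F1)** For $u,v\notin S$ and $T\subseteq V\setminus S$,
$$\mu_S\{r_\phi(u)=v\}=\Omega^S_{uv},\qquad \mu_S\{T\subseteq\mathcal R(\phi)\}=\det\Omega^S[T,T].$$
This is the all-minors matrix-tree theorem [14] combined with Jacobi's identity.

**(F2)** Give each node a list of options, each being an out-arc or "stop", and suppose that some selection of one option per node is acyclic. In a uniformly random acyclic selection, the root of $u$ is distributed as the stopping node of the walk from $u$ that takes a uniform option at every step. This follows from Wilson's algorithm [15].

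For $\mu_S$, nodes of $S$ can only stop, and every other node has all its options. Whenever $i$ has all $1+d$ options, (F2) gives

$$\mathbb P\{i\in\mathcal R(\phi)\}=\frac1{1+d-\sum_{j\in N(i)}h_j}, \tag{2}$$

where $h_j$ is the probability that the walk from $j$ reaches $i$. If every node that can step to $i$ can also stop, then $h_j\le1/2$. Applied to any $v\notin S$, this gives $\mu_S\{v\in\mathcal R(\phi)\}\le2/(2+d_v)$.

### 3.2 Views and Estimators

We work either in the class of all digraphs on $V$, where pairs of nodes are ordered, or in the class of all undirected graphs on $V$, where they are unordered.

A *view* assigns to each graph $\mathcal G$ of the class a set $K(\mathcal G)$ of *visible* pairs, such that $K(\mathcal G')=K(\mathcal G)$ whenever $\mathcal G'$ agrees with $\mathcal G$ on $K(\mathcal G)$. Any deterministic adaptive sequence of adjacency tests defines a view. We use two examples.

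- The *out-view* of a digraph consists of the pairs $(i,j)$.
- The *radius-$t$ view*, for $t\ge1$, consists of all pairs with an endpoint at distance less than $t$ from $i$.

An *estimator with view $K$* is a real function $X$ of $K$, of $E\cap K$, of one entire forest $\phi\sim\mu$, and of private random bits. It is *unbiased* if $\mathbb E X=\omega_{ii}$ on every graph of the class. Its *relative variance* is $\mathrm{RV}(X)=\mathrm{Var}\{X\}/\omega_{ii}^2$. We place no limit on its running time.

The estimators of SCFV and SCFV+ are, respectively,
$$\widetilde\omega_{ii}=\frac{1+|\{j\in N(i):r_\phi(j)=i\}|}{1+d},\qquad \overline\omega_{ii}=\frac{1+\mathbb I\{i\in N(r_\phi(i))\}}{1+d}.$$
The first has the out-view and the second has the radius-1 view. Running either iteration of [1] for $t$ steps gives an unbiased estimator with the radius-$t$ view.

## 4 Estimator with Minimum Variance

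In this section, we identify the best unbiased estimator for every view and then compute it for the views used in [1]. All proofs are in the Appendix.

### 4.1 Lower Bound on Every Graph

The *hidden part* $\psi$ of a forest is its set of arcs outside $K$. In the undirected class, we also discard their orientations. Define
$$\omega^*=\mathbb P\{i\in\mathcal R(\phi)\mid\psi\}.$$

**Theorem 4.1.** *For either class and any view $K$, the variable $\omega^*$ is an unbiased estimator with view $K$. Every unbiased estimator $X$ with this view satisfies, on every graph of the class,*
$$\mathrm{Var}\{X\}=\mathrm{Var}\{\omega^*\}+\mathbb E\{(X-\omega^*)^2\}.$$

Thus an unbiased estimator cannot beat $\omega^*$ on even one graph, however much variance it accepts on the others.

### 4.2 Closed Forms and Algorithm

In the directed class, write $\omega^{\rm out}$ and $\omega^{(t)}$ for $\omega^*$ under the out-view and the radius-$t$ view. In the undirected class, write $\omega^{(t)}_{\rm und}$.

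Let $c_i$ be the number of $j\in N(i)$ that are descendants of $i$. Let $b_i$ be the number of $j\in N(i)$ that are descendants of $i$ or satisfy $i\in N(r_\phi(j))$.

**Lemma 4.2.** *We have*
$$\omega^{\rm out}=\frac1{1+d-c_i},\qquad \omega^{(1)}=\frac1{1+d-b_i/2},\qquad \omega^{(1)}_{\rm und}=\Big(1+\sum_T\frac{k_T|T|}{k_T+|T|}\Big)^{-1},$$
*where $T$ ranges over the trees of $\phi-i$ and $k_T=|T\cap N(i)|$. On every digraph,*
$$\mathrm{Var}\{\omega^{(1)}\}\le\frac d{d+2}\,\mathrm{Var}\{\overline\omega_{ii}\}.$$

For example, on the directed triangle $\omega_{ii}=4/7$. The estimator $\omega^{(1)}$ equals $2/3$ on three forests and $1/2$ on the other four. Its relative variance is $1/48$, against $3/32$ for SCFV+.

> **Algorithm 1:** SCF\*$(\mathcal G,l)$
>
> 1. Set $w[i]\leftarrow0$ for all $i$.
> 2. Repeat $l$ times:
>    - Sample a forest $\phi$. Compute the root and the depth-first interval of every node.
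>    - For each $i$, mark the in-neighbors of $i$. Count the nodes $j\in N(i)$ that are descendants of $i$ or have a marked root, obtaining $b_i$. Add $1/(l(1+d_i-b_i/2))$ to $w[i]$, and clear the marks.
> 3. Return $w$.

Sampling takes expected time $O(n)$ per forest [1], and each descendant test takes constant time. Algorithm 1 therefore runs in expected time $O(l(n+m))$. It has less variance per forest than SCFV+, but it scans the whole graph in each round.

## 5 Worst-Case Limits of Variance Reduction

By Theorem 4.1, a lower bound for all unbiased estimators requires only one graph on which $\omega^*$ has large variance. In this section, we construct such graphs and show that the resulting bounds are sharp.

### 5.1 Construction of Hard Graphs

We look for an event far from $i$ that is strongly correlated with $i$ being a root.

**Lemma 5.1.** *If an event $Y$ is determined by $\psi$ and $0<\mu(Y)<1$, then*
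$$\mathrm{RV}(\omega^*)\ge\frac{(\nu(Y)-\mu(Y))^2}{\mu(Y)(1-\mu(Y))}.$$

Our events describe where the path of a node leaves a distant clique. The random walk may travel between this clique and $i$ several times, so forcing $i$ to be a root changes where it ends. The next lemma shows that these round trips are almost always erased from the forest.

**Lemma 5.2.** *Let $Q\not\ni i$ be a set of $M\ge2$ nodes with all arcs among them. Suppose that, outside $Q$, they have the same in-neighbors and the same $c-1$ out-neighbors. Under both $\mu$ and $\nu$, the path of a given $q\in Q$ leaves and later re-enters $Q$ with probability at most $c\sqrt{2/M}$.*

We connect $i$ to the clique through wide layers, in which the walk rarely stops. For large degree, the sizes can be chosen so that $\mu(Y)\approx2/3$ and $\nu(Y)\approx1/2$. Lemma 5.1 then gives $1/8$.

**Lemma 5.3.** *Let $d,t\ge1$ and $k\ge2$ be integers. The following hold with absolute implied constants.*

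*(a) There is a digraph with $d_i=d$ and $O(d+kt^2+k^4)$ nodes on which*
$$\mathrm{RV}(\omega^{(t)})\ge\frac{d^2}{8(d+1)(d+2)}-O(1/k).$$

*(b) There is an undirected graph with $O(k^4t^3+k^{10})$ nodes on which $\mathrm{RV}(\omega^{(t)}_{\rm und})\ge\frac18-O(1/k)$.*

### 5.2 Exact Worst-Case Variance

**Theorem 5.4.** *Fix $d,t\ge1$, and take suprema over digraphs of all sizes with $d_i=d$. Then*
$$\sup\mathrm{RV}(\omega^{\rm out})=\sup\mathrm{RV}(\widetilde\omega_{ii})=\frac{d^2}{4(d+1)},\qquad \sup\mathrm{RV}(\omega^{(t)})=\frac{d^2}{8(d+1)(d+2)}.$$
*No unbiased estimator with the corresponding view has a smaller supremum.*

The first identity gives the worst-case variance of SCFV, which the cross-product term left undetermined in [1]. It also shows that every unbiased estimator using only the arcs leaving $i$ has worst-case relative variance growing linearly in $d$. The second identity shows that, once the arcs entering $i$ are also visible, no fixed number of further iterations improves on $\omega^{(1)}$ in the worst case.

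### 5.3 Radius Needed for Further Reduction

The examples in Lemma 5.3 have order $t^2$ and $t^3$ nodes. These sizes are necessary.

**Lemma 5.5.** *On every $n$-node graph of the respective class, $\omega^{(t)}$ and $\omega^{(t)}_{\rm und}$ have relative variance at most $\frac{\pi^2}{4(1+\pi)}$, where*
$$\pi=2^{-t^2/n}\ \text{ for digraphs},\qquad \pi=\frac{1+d}{1+d+(t-1)^3}\ \text{ for undirected graphs}.$$

Let $v_{\rm dir}(n,t)$ be the least worst-case relative variance, over $n$-node digraphs, of an unbiased estimator with the radius-$t$ view. Define $v_{\rm und}(n,t)$ in the same way for undirected graphs.

**Theorem 5.6.** *Let $n\to\infty$ and $t=t(n)\ge1$. Then*
$$v_{\rm dir}(n,t)\to\tfrac18\iff t=o(n^{1/2}),\qquad v_{\rm und}(n,t)\to\tfrac18\iff t=o(n^{1/3}).$$
*Moreover, $v_{\rm dir}\to0$ if $t/n^{1/2}\to\infty$, and $v_{\rm und}\to0$ if $t/n^{1/3}\to\infty$.*

## 6 Lower Bounds without Unbiasedness

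In this section, algorithms may be biased and may combine their samples in any way.

### 6.1 Number of Forests

Let $\Phi$ be the standard normal distribution function.

**Theorem 6.1.** *Fix $t\ge1$ and $\delta\in(0,1/2)$. Suppose an algorithm receives the radius-$t$ view, the out-degrees of all nodes, and $l$ independent forests, where $l$ does not depend on the graph or its size. If it estimates $\omega_{ii}$ to relative error $\epsilon$ with probability at least $1-\delta$ on every digraph, then, as $\epsilon\to0$,*
$$l\ge(1-o(1))\frac{\Phi^{-1}(1-\delta)^2}{48\,\epsilon^2}.$$

Since $\Phi^{-1}(1-\delta)^2\sim2\ln(1/\delta)$, the ratio of (1) to this bound tends to six when first $\epsilon\to0$ and then $\delta\to0$.

### 6.2 Number of Graph Queries

We now also remove locality. A *query* asks for a degree, for a specified entry of an adjacency list, or whether a specified edge exists. Lists may be in any order, and queries may be adaptive.

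**Theorem 6.2.** *There is a constant $c_0>0$ with the following property. Let $0<\epsilon,\delta\le c_0$ and $\epsilon^{-2}\ln(n/\delta)\le c_0\sqrt n$. Suppose that, on every undirected $n$-node graph, a randomized algorithm estimates all diagonal entries simultaneously to relative error $\epsilon$ with probability at least $1-\delta$. Then it makes $\Omega(n\epsilon^{-2}\ln(n/\delta))$ queries in expectation on some such graph.*

SCFV+ makes $O(n)$ expected queries per forest. Run with failure probability $\delta/n$, it matches this bound, including the logarithm.

## 7 Conclusions

For unbiased single-forest estimators with a given view, variance reduction has a unique endpoint. SCFV+ is not that endpoint, but its constant $1/8$ remains asymptotically optimal until the radius reaches order $n^{1/2}$ in digraphs and $n^{1/3}$ in undirected graphs. In the settings of Section 6, dropping these restrictions saves only constant factors.

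We have not determined the best constant for algorithms that process many forests jointly at a fixed radius. The coefficient of $\epsilon^{-2}\ln(1/\delta)$ lies between $1/24$ and $1/4$. Also, Theorem 6.2 uses graphs of large degree, so it does not exclude faster algorithms on sparse graphs.

## References

[1] H. Sun and Z. Zhang. Efficient computation for diagonal of forest matrix via variance-reduced forest sampling. *WWW*, 2024. arXiv:2606.26599.

[2] Y. Jin, Q. Bao, and Z. Zhang. Forest distance closeness centrality in disconnected graphs. *ICDM*, 2019.

[3] A. van der Grinten, E. Angriman, M. Predari, and H. Meyerhenke. New approximation algorithms for forest closeness centrality – for individual vertices and vertex groups. *SDM*, 2021.

[4] H. Sun, X. Zhou, and Z. Zhang. Fast computation for the forest matrix of an evolving graph. *KDD*, 2024. arXiv:2409.05503.

[5] H. Sun and Z. Zhang. Fast estimation for forest matrix of signed graphs. arXiv:2606.26608, 2026.

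[6] Y. Y. Pilavcı, P.-O. Amblard, S. Barthelmé, and N. Tremblay. Graph Tikhonov regularization and interpolation via random spanning forests. *IEEE Trans. Signal Inf. Process. Netw.* 7, 2021.

[7] Y. Y. Pilavcı, P.-O. Amblard, S. Barthelmé, and N. Tremblay. Variance reduction for inverse trace estimation via random spanning forests. arXiv:2206.07421, 2022.

[8] E. L. Lehmann and H. Scheffé. Completeness, similar regions, and unbiased estimation: Part I. *Sankhyā* 10, 1950.

[9] R. Lyons and Y. Peres. *Probability on Trees and Networks*. Cambridge University Press, 2016.

[10] G. Cui, Z. Wei, and M. Yang. Revisiting local push: Faster algorithms and optimal query complexity for PageRank and effective resistance. arXiv:2609.12076, 2026.

[11] Y. T. Lee. Probabilistic spectral sparsification in sublinear time. arXiv:1401.0085.

[12] Y. Bilu and N. Linial. Lifts, discrepancy and nearly optimal spectral gap. *Combinatorica* 26, 2006.

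[13] U. Feige, P. Raghavan, D. Peleg, and E. Upfal. Computing with noisy information. *SIAM J. Comput.* 23, 1994.

[14] S. Chaiken. A combinatorial proof of the all minors matrix tree theorem. *SIAM J. Alg. Disc. Meth.* 3, 1982.

[15] D. B. Wilson. Generating random spanning trees more quickly than the cover time. *STOC*, 1996.

[16] R. Bhatia and C. Davis. A better bound on the variance. *Amer. Math. Monthly* 107, 2000.

## A Appendix

### A.1 Variance of a Bounded Variable

If $X\in[a,b]$, then $\mathbb E\{(b-X)(X-a)\}\ge0$ gives the Bhatia–Davis inequality [16]:

$$\mathrm{Var}\{X\}\le(b-\mathbb EX)(\mathbb EX-a). \tag{3}$$

For $a>0$ and $b=\beta a$, maximizing over the mean yields

$$\frac{\mathrm{Var}\{X\}}{(\mathbb EX)^2}\le\frac{(\beta-1)^2}{4\beta}. \tag{4}$$

### A.2 Proof of Theorem 4.1

Fix $K$ and $E_0=E\cap K$. By the definition of a view, the graphs producing these data are exactly those with arc set $E_0\cup H$, where $H$ is an arbitrary set of pairs outside $K$.

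For a set $\psi$ of pairs outside $K$, let $\mathcal F[\psi]$ be the set of forests of $E_0\cup\psi$ whose hidden part is $\psi$. The forests of $E_0\cup H$ form the disjoint union of the sets $\mathcal F[\psi]$ over $\psi\subseteq H$. Hence $\omega^*$ is the fraction of $\mathcal F[\psi]$ in which $i$ is a root. This fraction does not depend on $H$, so $\omega^*$ has view $K$. It is unbiased by (F1).

Let $X$ be unbiased, and let $\bar X(\phi)$ be its average over the private random bits. Put
$$g(\psi)=\sum_{\phi\in\mathcal F[\psi]}\big(\bar X(\phi)-\mathbb I\{i\in\mathcal R(\phi)\}\big).$$
Unbiasedness on $E_0\cup H$ says that $\sum_{\psi\subseteq H}g(\psi)=0$. Since this holds for every $H$, induction on $|H|$ gives $g\equiv0$. Thus $\mathbb E\{X\mid\psi\}=\omega^*$. It follows that $X-\omega^*$ has mean zero and is uncorrelated with $\omega^*$. ∎

### A.3 Proof of Lemma 4.2

In the directed class, the law of $\phi$ given $\psi$ has the form in (F2). A node with an arc in $\psi$ has only that option. Any other node may stop or take a visible out-arc. We call the resulting walk the *$\psi$-walk* and apply (2).

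Under the out-view, $h_j=1$ if $j$ is a descendant of $i$, and $h_j=0$ otherwise. This gives $\omega^{\rm out}$.

Under the radius-1 view, the walk from $j$ follows $\phi-i$ to a node $u$ with no arc in $\psi$. Then $h_j=1/2$ if $i\in N(u)$, and $h_j=0$ otherwise. If $j$ is a descendant of $i$, then $u$ is a child of $i$. Otherwise $u=r_\phi(j)$. Hence $\sum_jh_j=b_i/2$.

In the undirected class, we count the forests with hidden part $\psi$. If $i$ is a root, each tree $T$ either chooses its own root or attaches to $i$, in $|T|+k_T$ ways in total. If the parent of $i$ lies in $T$, the factor for that tree is replaced by $k_T|T|$. Dividing the total count by the first count gives the formula.

Finally, let $x=(1+d)\omega_{ii}-1$. The variable $(1+d)\overline\omega_{ii}-1$ is Bernoulli with variance $x(1-x)$. The variable $(1+d)\omega^{(1)}-1$ has mean $x$ and lies in $[0,\frac d{d+2}]$. By (3), its variance is at most $x(\frac d{d+2}-x)\le\frac d{d+2}x(1-x)$. ∎

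### A.4 Proof of Lemma 5.1

Since $Y$ is determined by $\psi$,
$$\mathbb E\{\omega^*\mathbb I_Y\}=\mu(Y\cap\{i\in\mathcal R(\phi)\})=\omega_{ii}\,\nu(Y).$$
So $\mathrm{Cov}(\omega^*,\mathbb I_Y)=\omega_{ii}(\nu(Y)-\mu(Y))$, and the Cauchy–Schwarz inequality gives the claim. ∎

### A.5 Proof of Lemma 5.2

Let $S$ be disjoint from $Q$. We first show that

$$\mu_S\{\text{the path of }q\text{ lies in }Q\mid r_\phi(q)\in Q\}\ge1-c\sqrt{2/M}. \tag{5}$$

By symmetry, $\Omega^S[Q,Q]=\alpha I+\beta J$, where $J$ is the all-ones matrix and $\beta\ge0$. For distinct $u,v\in Q$, the vector $e_u-e_v$ is an eigenvector of $(\Omega^S)^{-1}$ with eigenvalue $M+c$. Hence $\alpha=1/(M+c)$. By (F1), $\mu_S\{r_\phi(q)\in Q\}=\alpha+M\beta$.

Fix a simple path in $Q$ that starts at $q$ and has $j$ nodes. Deleting its arcs is a bijection from the forests in which it is the entire path of $q$ to the forests in which its $j$ nodes are all roots. By (F1), it therefore has probability $\alpha^{j-1}(\alpha+j\beta)$. Summing over these paths,
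$$\mu_S\{\text{the path of }q\text{ lies in }Q\}=\sum_{j=1}^Mu_j(\alpha+j\beta),\qquad u_j=\prod_{a=1}^{j-1}\frac{M-a}{M+c}.$$

Let $U=\sum_ju_j\ge1$. Summing $u_j-u_{j+1}=u_j(c+j)/(M+c)$, with $u_1=1$ and $u_{M+1}=0$, gives
$$\sum_jju_j=M+c-cU\le M.$$
Since every $u_j\le1$, we also have $U^2\le2\sum_jju_j\le2M$. The probability above is thus
$$\alpha U+\beta(M+c-cU)\ge(1-c\sqrt{2/M})(\alpha+M\beta),$$
which proves (5).

Now take $S_0=\emptyset$ or $S_0=\{i\}$. Under $\mu_{S_0}$, condition on the part $\eta$ of the path of $q$ after its last node in $Q$; this part may be empty. Delete the arcs of $\eta$ and the path arc entering it. This maps the conditioned forests bijectively onto those with $S_0\cup V(\eta)\subseteq\mathcal R(\phi)$ and $r_\phi(q)\in Q$. The inverse is well defined because all nodes of $Q$ have the same out-neighbors outside $Q$. The original path has no re-entry exactly when the new path lies in $Q$. Apply (5) with $S=S_0\cup V(\eta)$ and average over $\eta$. ∎

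### A.6 Proof of Lemma 5.3

**(a)** Write $A\Rightarrow B$ when all arcs from $A$ to $B$ are present. Take disjoint sets with
$$\{i\}\Rightarrow N\Rightarrow A_1\Rightarrow\cdots\Rightarrow A_t\Rightarrow Q\Rightarrow W\Rightarrow C_1\Rightarrow\cdots\Rightarrow C_t\Rightarrow\{i\},\qquad Q\Rightarrow Z,$$
and add all arcs within $Q$. The sizes are
$$|N|=d,\qquad |A_j|=|C_j|=kt,\qquad |Q|=k^4,\qquad |W|=|Z|=k.$$
Nodes of $Z$ have no out-arcs. Fix $q\in Q$ and let $\gamma=d/(d+1)$.

A walk in $Q$ exits to each of $Z$ and $W$ with probability $k/(2k+1)$. From $W$ it reaches $C_t$ with probability $(\frac{kt}{kt+1})^t\ge1-1/k$, and then steps to $i$ with probability $1/2$. From $i$, the unconditioned walk reaches $Q$ with probability $\gamma+O(1/k)$. Thus a round trip from $Q$ through $i$ has probability $\gamma/4+O(1/k)$ under $\mu$, and is impossible under $\nu$. By (F2),
$$\nu\{r_\phi(q)\in Z\}=\frac12+O(1/k),\qquad \mu\{r_\phi(q)\in Z\}=\frac2{4-\gamma}+O(1/k).$$

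Let $Y$ be the event that the path of $q$ stays in $Q$ and then enters $Z$. All arcs within $Q\cup Z$ are hidden, so $\psi$ determines $Y$. By Lemma 5.2 with $c=2k+1$, the events $Y$ and $\{r_\phi(q)\in Z\}$ differ with probability $O(1/k)$ under both laws. Lemma 5.1 gives
$$\mathrm{RV}(\omega^{(t)})\ge\frac{\gamma^2}{8(2-\gamma)}-O(1/k)=\frac{d^2}{8(d+1)(d+2)}-O(1/k).$$

**(b)** Put $T=\max\{t,k^2\}$, $s=k^3T^3$ and $a=T+4$. Take layers $V_0=\{i\},V_1,\dots,V_{a+2}$ whose sizes $n_j$ are, in order,
$$1,\quad s,\quad \underbrace{k^2T^2,\dots,k^2T^2}_{T\text{ layers}},\quad s/k,\quad k^2,\quad s/k,\quad 2k,\quad ks.$$
Call the last three layers $Q=V_a$, $Z=V_{a+1}$ and $H=V_{a+2}$. Join consecutive layers completely, and make $Q$ a clique. The graph has $O(k^4T^3)$ nodes, and

$$\sum_{j=2}^an_j\le\frac{4s}k,\qquad \sum_{j=1}^{a-1}\frac1{n_jn_{j+1}}\le\frac5{ks}. \tag{6}$$

Under either $\mu$ or $\nu$, let $f(v)$ be the probability that $r_\phi(v)\in Z\cup H$. By symmetry, $f$ has a common value $f_j$ on $V_j$. By (F1), the equation $((I+L)f)(v)=\mathbb I\{v\in Z\cup H\}$ holds for every $v\ne i$. Under $\mu$ it also holds at $i$, while under $\nu$ we have $f_0=0$.

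Put $J_j=n_jn_{j+1}(f_{j+1}-f_j)$. Then $J_0=f_0\le1$ under $\mu$, and $J_0=sf_1$ under $\nu$. Summing the equation over $V_j$ gives $J_j=J_{j-1}+n_jf_j$ for $1\le j\le a$. Set $\kappa=1$ for $\mu$ and $\kappa=2$ for $\nu$. The two bounds in (6) give, in turn,
$$J_j=\kappa sf_1+O(s/k)\quad(1\le j\le a),\qquad f_a=f_1+O(1/k).$$

Summing the equation over $Z\cup H$ gives $J_a=2k(1-f_{a+1})+ks(1-f_{a+2})$. Hence $1-f_{a+2}=O(1/k)$. The equation at a node of $H$ reads $(1+2k)(1-f_{a+2})=2k(1-f_{a+1})$, so $1-f_{a+1}=O(1/k)$ as well. Since $J_a=2s(f_{a+1}-f_a)$, we obtain
$$2(1-f_a)=\kappa f_a+O(1/k).$$
Thus $f_a=2/3+O(1/k)$ under $\mu$, and $f_a=1/2+O(1/k)$ under $\nu$.

Fix $q\in Q$. Let $Y$ be the event that the unoriented forest contains a path from $q$ to a node of $Z$ whose other nodes all lie in $Q$. This event is determined by $\psi$. Consider two exceptional events.

- The path of $q$ leaves and re-enters $Q$. This has probability $O(1/k)$ by Lemma 5.2, since $c=(k+1)^2$ and $|Q|\ge k^8$.
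- Some node of $Z$ has its parent in $Q$. There are $2s$ possible arcs. Deleting a given one injects the forests containing it into those in which its tail is a root. Each arc therefore has probability at most $2/(ks)$, by the bound following (2), and the total is at most $4/k$.

Both bounds hold under both laws. Outside these events, $Y$ is equivalent to $r_\phi(q)\in Z\cup H$. Indeed, if the root lies in $Z\cup H$, then the only exit of the path from $Q$ goes to $Z$. Conversely, a path witnessing $Y$ has its last edge directed into $Z$. Since each node has at most one parent, all its edges are then directed towards $Z$. So the path of $q$ enters $Z$ and, having no re-entry, remains in $Z\cup H$.

Therefore $\mu(Y)=2/3+O(1/k)$ and $\nu(Y)=1/2+O(1/k)$. Lemma 5.1 gives $\frac{1/36}{2/9}-O(1/k)=\frac18-O(1/k)$. ∎

### A.7 Proof of Theorem 5.4

Both $\omega^{\rm out}$ and $\widetilde\omega_{ii}$ lie in $[\frac1{1+d},1]$, so (4) bounds their relative variances by $\frac{d^2}{4(d+1)}$. Likewise, $\omega^{(1)}\in[\frac1{1+d},\frac2{2+d}]$ gives $\mathrm{RV}(\omega^{(1)})\le\frac{d^2}{8(d+1)(d+2)}$. The same bound holds for $\omega^{(t)}$ by Theorem 4.1, and Lemma 5.3(a) shows that it is sharp.

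For the out-view, take $\{i\}\Rightarrow N\Rightarrow Q\Rightarrow\{i\}$, where $|N|=d$ and $Q$ is a clique of size $M\to\infty$. A walk from $Q$ reaches $i$ with probability exactly $1/2$. By (2), $\omega_{ii}\to2/(d+2)$.

Fix $q\in Q$, and let $Y$ be the event that $q$ is a descendant of $i$. It is determined by $\psi$, and $\nu(Y)=1/2$. Under $\mu$, the event $Y$ occurs in three ways.

- The root of $q$ is $i$, with probability $\omega_{ii}/2$.
- The root of $q$ lies in $N$, with probability at most $\sum_{v\in N}\omega_{vv}\le2d/M$.
- The path of $q$ re-enters $Q$, with probability at most $2\sqrt{2/M}$.

Hence $\mu(Y)\to1/(d+2)$, and the bound in Lemma 5.1 tends to $\frac{d^2}{4(d+1)}$. By Theorem 4.1, the lower bounds hold for every unbiased estimator with the same view, including $\widetilde\omega_{ii}$. ∎

### A.8 Proof of Lemma 5.5

Let $S_j$ be the set of nodes at distance $j$ from $i$. If $S_t$ is empty, the whole component of $i$ is visible and the variance is zero. Assume otherwise, so that $t\le n$. By (4), it suffices to show that any two values of the estimator differ by a factor of at most $1+\pi$.

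**Digraphs.** By (2), $\omega^{(t)}=1/((1+d)(1-\rho_\psi))$, where $\rho_\psi$ is the probability that the $\psi$-walk from $i$ returns to $i$. Until it reaches $S_t$, this walk does not depend on $\psi$.

For $j\le t$, at each step before the first visit to $S_j$, entering $S_j$ is at most $|S_j|$ times as likely as stopping. Hence the walk reaches $S_t$ with probability at most
$$\prod_{j=1}^t\Big(1+\frac1{|S_j|}\Big)^{-1}\le\Big(1+\frac tn\Big)^{-t}\le2^{-t^2/n}=\pi.$$
The first inequality holds because $\ln(1+1/x)$ is convex and decreasing.

All arcs into $i$ are visible, so the $\psi$-walk from any other node reaches $i$ with probability at most $1/2$. Let $\rho_0$ be the probability of returning before reaching $S_t$. Then $\rho_0\le\rho_\psi\le\min\{\rho_0+\pi/2,\,1/2\}$, and consequently
$$1\le\frac{1-\rho_0}{1-\rho_\psi}\le1+\pi.$$

**Undirected graphs.** Let $L_0$ be the Laplacian of the visible edges $E_0$, and put $\mathcal E(g)=g^\top(I+L_0)g$. Add a ground node adjacent to all nodes. Given $\psi$, the forest corresponds to a uniform spanning tree of the network of visible and ground edges, with $\psi$ contracted. By Kirchhoff's formula and Dirichlet's principle [9],
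$$1/\omega^{(t)}_{\rm und}=\min\{\mathcal E(g):g(i)=1,\ g\text{ is constant on each tree of }\psi\}.$$

Let $f$ minimize $\mathcal E$ subject only to $f(i)=1$, and let $C=\mathcal E(f)$. Then $C\le1/\omega^{(t)}_{\rm und}$ and $C\le\mathcal E(e_i)=1+d$. Also $(I+L_0)f=Ce_i$, so $f\ge0$ and $\sum_vf(v)=C$. Put $F_j=\sum_{v\in S_j}f(v)$, which is positive for $j\le t$.

Let $\chi$ take the value $\chi_j$ on $S_j$, with $\chi_0=1$, and let it vanish at distance $t$ and beyond. Then $f\chi$ is admissible for every $\psi$. Summing the identity
$$(f_u\chi_u-f_v\chi_v)^2=f_uf_v(\chi_u-\chi_v)^2+(f_u-f_v)(f_u\chi_u^2-f_v\chi_v^2)$$
over $E_0$, and using $(f\chi^2)^\top(I+L_0)f=C$, gives
$$\mathcal E(f\chi)=C+\sum_{uv\in E_0}f_uf_v(\chi_u-\chi_v)^2\le C+\sum_{j=0}^{t-1}F_jF_{j+1}(\chi_j-\chi_{j+1})^2.$$

The minimum of the last sum over $\chi$ is $1/R$, where $R=\sum_{j=0}^{t-1}(F_jF_{j+1})^{-1}$. We have $F_0F_1\le C$ and $\sum_{j=1}^{t-1}\sqrt{F_jF_{j+1}}\le C$. Convexity of $x^{-2}$ then gives $R\ge1/C+(t-1)^3/C^2$. Therefore
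$$C\le1/\omega^{(t)}_{\rm und}\le C\Big(1+\frac C{C+(t-1)^3}\Big)\le C(1+\pi).\qquad∎$$

### A.9 Proof of Theorem 5.6

By Theorem 4.1, $v_{\rm dir}$ and $v_{\rm und}$ are the maxima of $\mathrm{RV}(\omega^{(t)})$ and $\mathrm{RV}(\omega^{(t)}_{\rm und})$ over their classes. The function $\pi^2/(4(1+\pi))$ increases strictly from $0$ to $1/8$ on $[0,1]$. Lemma 5.5, with $1+d\le n$, thus gives the upper bound $1/8$, both "only if" statements, and both limits equal to zero.

If $t=o(n^{1/2})$, apply Lemma 5.3(a) with $d=k\to\infty$ so slowly that $kt^2+k^4=o(n)$. If $t=o(n^{1/3})$, apply Lemma 5.3(b) with $k\to\infty$ so slowly that $k^4t^3+k^{10}=o(n)$. In both cases, add isolated nodes to reach exactly $n$ nodes. This does not change the variance. ∎

### A.10 Proof of Theorem 6.1

Take a node $z$ and disjoint sets $A_j,C_j,W,Z$, each of size $k$, with
$$W\Rightarrow C_1\Rightarrow\cdots\Rightarrow C_t\Rightarrow\{i\}\Rightarrow A_1\Rightarrow\cdots\Rightarrow A_t\Rightarrow\{z\}.$$
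Independently for each index $j\le k$, add an arc from $z$ to the $j$-th node of $W$ with probability $p$, and to the $j$-th node of $Z$ otherwise. These choices affect neither the view nor the out-degrees. Given the parent of $z$, they do not affect the law of the rest of the forest either.

Let $k\to\infty$ with $l,t,p$ fixed. A walk from $W$ reaches $z$ with probability $g\to1/4$. The return probability of $i$ tends to $p/4$ in probability.

Let $P$ be the number of forests in which $z$ is a root. Each arc from $z$ to $Z$ lies in $P$ forests. By (F2), each arc from $z$ to $W$ lies in $(1-g)P$ forests. It follows that, in probability over the graph,
$$\mu\{\text{the parent of }z\text{ is in }W\}\to y:=\frac{3p}{4-p},\qquad (1+k)\omega_{ii}\to\frac4{4-p}=1+\frac y3.$$

With probability tending to one, $z$ has a parent in all $l$ forests and these parents have distinct indices. Given this event, symmetry makes the indices uniform and independent of whether each parent lies in $W$ or $Z$. Thus the whole input of the algorithm can be simulated from $l$ independent $\mathrm{Bernoulli}(y)$ variables, without knowing $y$, up to a total variation error tending to zero.

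Take $y_0=3/7$. Choose $y_1=y_0+(1+o(1))\frac{48}7\epsilon$ so that $(1-\epsilon)(3+y_1)>(1+\epsilon)(3+y_0)$. A successful estimate distinguishes these two values. Letting $k\to\infty$ shows that $\mathrm{Bin}(l,y_0)$ and $\mathrm{Bin}(l,y_1)$ are at total variation distance at least $1-2\delta$.

Suppose $l\epsilon^2\to\lambda<\infty$ along a sequence $\epsilon\to0$. The two means then differ by $2\sqrt{48\lambda}+o(1)$ standard deviations. The likelihood ratio is monotone, so the distance is attained by a threshold test, and normal approximation shows that it tends to $2\Phi(\sqrt{48\lambda})-1$. Hence $\sqrt{48\lambda}\ge\Phi^{-1}(1-\delta)$. ∎

### A.11 Proof of Theorem 6.2

**The random graph.** Let $N=\lfloor\sqrt n\rfloor$. Take $k=\lfloor n/(2N)\rfloor$ independent blocks, and leave the remaining nodes isolated. Each block has a uniformly random type $\theta\in\{1,1+200\epsilon\}$. Given $\theta$, it has a symmetric $N\times N$ matrix $B$ with zero diagonal, whose entries above the diagonal are independent $\mathrm{Bernoulli}(\theta/(N-1))$ bits.

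The block has node set $[N]\times\{0,1\}$, and $(u,a)$ is adjacent to $(v,a\oplus B_{uv})$ for all $v\ne u$. All its degrees are $N-1$. Order each adjacency list by first coordinate, so that one bit suffices to answer any query.

Let $\bar b$ and $\Delta$ be the average and maximum row sums of $B$. Call the block *typical* if $|\bar b-\theta|\le\epsilon$ and $\Delta\le\epsilon^2N$. By Chernoff bounds, a block is atypical with probability at most $2e^{-\epsilon^2N/12}+N2^{-\epsilon^2N}$. For small $c_0$, all blocks are typical with probability at least $1-\delta$.

**The diagonal reveals the types.** On vectors that are even under $a\mapsto a\oplus1$, the block of $I+L$ acts as $(N+1)I-J$. The inverse of this matrix has trace $2+O(1/N)$. On odd vectors, the block acts as $\Gamma=(N+1)I-J+2B$.

Split $\Gamma$ along the constant unit vector and its orthogonal complement. The scalar part is $1+2\bar b$. The off-diagonal part $w$ satisfies $\|w\|^2\le4\Delta\bar b$. The remaining part $\Gamma'$ has its eigenvalues in $[N+1-2\Delta,N+1+2\Delta]$. For a typical block, the block inverse formula gives
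$$\operatorname{tr}\Gamma^{-1}=\operatorname{tr}\Gamma'^{-1}+\frac{1+\|\Gamma'^{-1}w\|^2}{1+2\bar b-w^\top\Gamma'^{-1}w}=1+\frac1{1+2\bar b}+O(\epsilon^2).$$

So the diagonal entries of $\Omega$ on the block sum to $3+\frac1{1+2\bar b}+O(\epsilon^2)\le4$. The sum of successful estimates is then within $6\epsilon+O(\epsilon^2)<8\epsilon$ of $3+\frac1{1+2\theta}$. The two possible values of this quantity are more than $16\epsilon$ apart. Hence the algorithm determines all $k$ types with probability at least $1-2\delta$.

**Determining the types needs many queries.** Given the algorithm's random bits and the revealed bits of the graph, the types are independent. Let $\Lambda_j$ be the log-likelihood ratio of the bits revealed in block $j$, for its true type against the other type. The conditional probability of guessing all types is at most
$$\prod_j\big(1+e^{-|\Lambda_j|}\big)^{-1}\le\Big(1+\sum_je^{-|\Lambda_j|}\Big)^{-1}.$$

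By Markov's inequality, the conditional failure probability is at most $4\delta$ with probability at least $1/2$. In that case $\sum_je^{-|\Lambda_j|}\le8\delta$, and Jensen's inequality gives $\sum_j|\Lambda_j|\ge k\ln\frac k{8\delta}$.

Now $|\Lambda_j|\le\Lambda_j+2e^{-\Lambda_j}$, and $\mathbb E\,e^{-\Lambda_j}=1$ by a change of measure. Thus
$$\mathbb E\sum_j\Lambda_j\ge\frac k2\ln\frac k{8\delta}-2k=\Omega\big(k\ln(n/\delta)\big).$$
Each newly revealed bit increases $\sum_j\Lambda_j$ in conditional expectation by a Kullback–Leibler divergence between the two Bernoulli laws, which is $O(\epsilon^2/N)$. The expected number of queries is therefore $\Omega(kN\epsilon^{-2}\ln(n/\delta))=\Omega(n\epsilon^{-2}\ln(n/\delta))$ on average over the random graph, and hence on some fixed graph. ∎
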